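\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Descent Directions without Curvature Information for Imbalanced
Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Barzilai-Borwein descent method (BBDMO) of Chen, Tang and Yang removes the imbalance among objectives by dividing each gradient by a curvature estimate taken from two points. This paper asks how much is lost if the direction must be computed from one point. For $m$ strongly convex objectives in $n$ variables, the loss is an additive term of order $r=\min\{m,n\}$ in the number of iterations per digit. On the quadratic problems with condition number one, which BBDMO solves in two iterations, the best convergence factor of a tame (for instance, semialgebraic) one-point direction with monotone steps is exactly $1-2/r$. Nonmonotone line searches still need order $r$ iterations. Conversely, if every objective has condition number at most $\kappa$, we construct a one-point direction that needs $O(\kappa+r)$ iterations per digit, whatever the imbalance. For $\kappa\geq4m$, the Nash bargaining direction with a suitable line search even attains the single-objective factor $(\kappa-1)/(\kappa+1)$.
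\end{abstract}
\end{frontmatter}

\section{Introduction}
We consider the multiobjective problem
\begin{equation}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)).\tag{MOP}\label{MOP}
\end{equation}
A descent method for (\ref{MOP}) alternates between a direction-finding subproblem and a line search. The prototype is the steepest descent method (SDMO) of \citet{FS}. If $F_i$ is $\mu_i$-strongly convex and $\nabla F_i$ is $L_i$-Lipschitz, the linear rate of SDMO is governed by $\max_iL_i/\min_i\mu_i$ \citep{FVV}. This ratio can be huge even when $\kappa=\max_iL_i/\mu_i$ equals one.

Early remedies changed the stepsize, through the rule of \citet{BB} \citep{MPB} or through nonmonotone line searches \citep{MFY}. \citet{CTY} traced the difficulty to the imbalance among objectives, and to the absence of second-order information from the subproblem. Their method, BBDMO, divides each gradient by its own Barzilai-Borwein quotient, and their experiments suggest that changing the stepsize is no substitute. \citet{CTYb,CTYc} then proved that scaling by $L_i$ gives the factor $\sqrt{1-1/\kappa}$. The latter paper adds momentum to improve the dependence on $\kappa$ to $\sqrt\kappa$.

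Another line of work balances the objectives using only the current gradients. One can normalize them \citep{KMTO,Yin}, or use the Nash bargaining direction of \citet{Navon}, for which \citet{HHY} proved sublinear rates. We know of no imbalance-free linear rate for such a direction, and of no lower bound that separates these directions from BBDMO. The lower bounds of \citet{Sam} embed hard single-objective instances, so they do not measure the effect of imbalance.

This leaves two questions. Is the second point in BBDMO necessary? If the direction is computed from one point, how much is lost? With $r=\min\{m,n\}$, the answers are as follows.
\begin{itemize}
\item The second point cannot be replaced. For $\kappa=1$, BBDMO stops after two iterations, whereas the best worst-case factor of a tame one-point direction with monotone steps is exactly $1-2/r$ (Theorems \ref{lower} and \ref{centroid}). Nonmonotone line searches also need order $r$ iterations. For SDMO, and for gradient normalization when $r\geq3$, the number grows with the imbalance (Proposition \ref{sd}).
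\item The loss is only additive. A one-point direction needs $O(\kappa+r)$ iterations per digit (Theorem \ref{ell}), against $O(\kappa)$ for curvature scaling.
\item On ill-conditioned problems nothing is lost. For $\kappa\geq4m$, the Nash bargaining direction with a monotone minimal-gradient line search has factor $(\kappa-1)/(\kappa+1)$ (Theorem \ref{nash}). For large $\kappa$, this takes a quarter of the iterations of the curvature-scaled bound $\sqrt{1-1/\kappa}$.
\end{itemize}
None of the methods uses $L_i$ or $\mu_i$. We count iterations, and we restrict only the direction: a line search may evaluate $F$ and its gradients along the line. The term $\kappa$ is the usual cost of a gradient method without momentum, and we do not claim it as a lower bound for arbitrary stepsizes.

Sect.~2 fixes the setting. Sect.~3 proves the lower bound and its sharpness. Sect.~4 analyzes the Nash bargaining direction, whose cost depends on $m$. Sect.~5 introduces a direction that replaces $m$ by $r$, and Sect.~6 concludes.

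\section{Notations and Definitions}
Throughout, $m,n\geq2$, each $F_i$ is $\mu_i$-strongly convex with $\mu_i>0$, and $\nabla F_i$ is $L_i$-Lipschitz. We use the following symbols.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, $\Delta_m$ is the unit simplex, and $t_+=\max\{t,0\}$.
\item $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Vectors are compared componentwise by $\leq$, and symmetric matrices in the semidefinite order by $\preceq$.
\item $JF(x)$ is the Jacobian, and $a_i$ is the minimizer of $F_i$.
\item $r=\min\{m,n\}$, $\kappa=\max_iL_i/\mu_i$, and $R=\kappa\max_i\|x^0-a_i\|$, where $x^0$ is the initial point.
\end{itemize}

\begin{defi}\citep{FS}
A vector $d$ is a \emph{descent direction} at $x$ if $\ip{\nabla F_i(x)}{d}<0$ for all $i$. The point $x$ is \emph{critical} if it has no descent direction, that is, if $0\in\conv\{\nabla F_i(x):i\in[m]\}$.
\end{defi}
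By strong convexity, the critical points are exactly the Pareto optima. We write $X^*$ for this set. Fix $\sigma\in[0,1)$. A stepsize $\beta\geq0$ satisfies the \emph{Armijo condition} if
\begin{equation}\label{armijo}
F(x+\beta d)\leq F(x)+\sigma\beta JF(x)d.
\end{equation}
For $\sigma=0$ this says that the step is monotone.

If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $y=\nabla f(x+s)-\nabla f(x)$, then \citep[Theorems 2.1.5 and 2.1.12]{Nes}
\begin{equation}\label{coco}
\|y\|^2\leq L\ip ys,\qquad \|y\|^2+\mu L\|s\|^2\leq(\mu+L)\ip ys.
\end{equation}

\begin{lem}\label{basic}
Let $\{x^k\}$ be a finite or infinite sequence with $F(x^{k+1})\leq F(x^k)$. There is $x^*\in X^*$ with $F(x^*)\leq F(x^k)$ for all $k$. For all $k$, all $i$ and all nonzero $w\geq0$,
\begin{equation}\label{eb}
\|\nabla F_i(x^k)\|\leq\mu_iR,\qquad
\|x^k-x^*\|\leq\frac{2\|\sum_iw_i\nabla F_i(x^k)\|}{\sum_iw_i\mu_i}\leq2R.
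\end{equation}
\end{lem}
\begin{proof}
The sets $\{x:F(x)\leq F(x^k)\}$ are nonempty, compact and nested. A minimizer $x^*$ of $\sum_iF_i$ over their intersection is a Pareto optimum. Next,
\[
\|\nabla F_i(x^k)\|^2\leq2L_i(F_i(x^0)-F_i(a_i))\leq L_i^2\|x^0-a_i\|^2\leq\mu_i^2R^2.
\]
Finally, for $f=\sum_iw_iF_i$ we have $0\geq f(x^*)-f(x^k)\geq\ip{\nabla f(x^k)}{x^*-x^k}+\frac12\sum_iw_i\mu_i\|x^*-x^k\|^2$.
\end{proof}

\section{One-Point Descent Methods for MOPs}
\begin{defi}
A \emph{one-point rule} $\mathcal D$ takes $x\in\R^n$, $\phi\in\R^m$, and a matrix $G$ whose rows $g_1,\dots,g_m\in\R^n$ satisfy $0\notin\conv\{g_i\}$. It returns $d\in\operatorname{span}\{g_i\}$ with $\ip{g_i}{d}<0$ for all $i$. The rule is \emph{tame} if it is definable in an o-minimal expansion of the real field \citep{vdD}.
\end{defi}
A rule generates the iteration
\begin{equation}\label{iter}
x^{k+1}=x^k+\beta^k\,\mathcal D(x^k,F(x^k),JF(x^k)),\qquad\beta^k\geq0,
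\end{equation}
which stops if it reaches $X^*$. Semialgebraic rules are tame. So is any rule given by the unique solution of a subproblem built from polynomials, exponentials and logarithms \citep{Wil}.

For $\alpha\in\R^m$ with positive entries, let $d_\alpha(x)$ be minus the point of least norm in $\conv\{\nabla F_i(x)/\alpha_i\}$. SDMO takes $\alpha_i=1$, and \emph{gradient normalization} takes $\alpha_i=\|\nabla F_i(x)\|$. Both are tame one-point rules. BBDMO is not a one-point rule. After one SDMO step, it takes
\[
\alpha_i^k=\frac{\ip{x^k-x^{k-1}}{\nabla F_i(x^k)-\nabla F_i(x^{k-1})}}{\|x^k-x^{k-1}\|^2},
\]
clipped to an interval $[\alpha_{\min},\alpha_{\max}]$, and backtracks from the unit step.

\begin{exam}\label{sph}
Call (\ref{MOP}) \emph{spherical} if $F_i(x)=\frac{c_i}2\|x-a_i\|^2+\mathrm{const}$ with $c_i>0$. Then $\kappa=1$ and $X^*=\conv\{a_i\}$, and $x+d_c(x)$ is the projection of $x$ onto $X^*$. Since $\ip{\nabla F_i(x)}{d_c(x)}\leq-c_i\|d_c(x)\|^2$, the unit step satisfies (\ref{armijo}) for $\sigma\leq1/2$. If all $c_i$ lie in $[\alpha_{\min},\alpha_{\max}]$, then BBDMO has $\alpha^1=c$ and reaches $X^*$ within two iterations.
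\end{exam}

\subsection{A lower bound for all tame rules}
Near $X^*$, a direction divides the available first-order decrease among the objectives, and some objective receives a share of at most $1/r$. A one-point rule cannot see curvature, so we may give this objective the largest curvature. It then limits the step. The next lemma lets us use the same objective in every iteration.

\begin{lem}\label{limit}
Let $U\subset\R^N$ be nonempty, open and definable, and let $p:U\times(0,\infty)\to\Delta_r$ be definable. There is $\bar u\in U$ such that $p(u,h)$ has a limit as $(u,h)\to(\bar u,0)$.
\end{lem}
\begin{proof}
We use three facts \citep[Chapters 3 and 4]{vdD}. The discontinuities of a definable map on an open set form a set of lower dimension. A nonempty definable set $S$ has $\dim(\overline S\setminus S)<\dim S$. A definable set with infinite fibers over a set of dimension $N$ has dimension greater than $N$.

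The set $E$ of discontinuities of $p$ has dimension at most $N$, so $\{u:(u,0)\in\overline E\}$ has dimension less than $N$. Let $Z_u$ be the set of cluster values of $p$ at $(u,0)$. The points $(u,0,z)$ with $z\in Z_u$ lie in the closure of the graph of $p$ but not in the graph, so they form a set of dimension at most $N$. Hence $\{u:Z_u\text{ is infinite}\}$ also has dimension less than $N$.

Choose $\bar u\in U$ outside these two sets. For small $\varepsilon$, the map $p$ is continuous on the connected set $W_\varepsilon=\{\|u-\bar u\|<\varepsilon\}\times(0,\varepsilon)$. Thus $Z_{\bar u}=\bigcap_\varepsilon\overline{p(W_\varepsilon)}$ is a nested intersection of nonempty compact connected sets. It is nonempty, connected and finite, so it is a single point.
\end{proof}

\begin{theo}\label{lower}
Let $\mathcal D$ be a tame one-point rule, let $\Gamma\geq1$, and put $\chi=1/r+1/\Gamma$. There are a spherical problem with all $c_i\in\{1,\Gamma\}$ and a point $x^0\notin X^*$ such that, for every choice of stepsizes in (\ref{iter}), the ratios $E_k=\dist(x^k,X^*)/\dist(x^0,X^*)$ satisfy the following.
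\begin{itemize}
\item[\rm(a)] If all steps satisfy (\ref{armijo}) and $2(1-\sigma)\chi<1$, then $E_k\geq(1-2(1-\sigma)\chi)^k$.
\item[\rm(b)] If $F(x^k)\leq F(x^0)$ for all $k$, then $E_k\geq1-2\chi k$.
\item[\rm(c)] If $F_i(x^{k+1})\leq\max_{0\leq l\leq\min\{k,M\}}F_i(x^{k-l})$ for all $i,k$, and $2\chi(M+1)<1$, then $E_k\geq(1-2\chi(M+1))^{k/(M+1)}$.
\end{itemize}
\end{theo}
\begin{proof}
If $m>n$, repeat one of $n$ objectives. If $n>m$, place $x^0$ and all $a_i$ in $\R^m\times\{0\}$, which the iterates then never leave. In both cases $\mathcal D$ induces a tame rule for $r$ objectives in $r$ variables. So assume $m=n=r$.

\emph{Step 1: shares.} Let $U$ consist of all $u=(x,\phi,b_1,\dots,b_{r-1},\lambda)$, where $x,\phi\in\R^r$, the $b_i\in\R^r$ are linearly independent, and $\lambda\in\Delta_r$ has positive entries. After eliminating $\lambda_r$, this is an open set. Put $b_r=-\sum_{i<r}\lambda_ib_i/\lambda_r$. Let $e$ be the unit vector orthogonal to all $b_i$ with $\det(b_1,\dots,b_{r-1},e)>0$. For $h>0$, let $G$ have rows $g_i=b_i+he$, let $d=\mathcal D(x,\phi,G)$, and define
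\begin{equation}\label{share}
p_i(u,h)=\frac{\lambda_i\ip{g_i}{d}}{h\ip ed}.
\end{equation}
Since $\sum_i\lambda_ig_i=he$, the map $p$ takes values in $\Delta_r$. Apply Lemma \ref{limit} on the part of $U$ where all $\lambda_i>1/(r+1)$. It gives a point $\bar u$, whose data we mark with bars, and a limit $\bar p$. Choose $j$ with $\bar p_j\leq1/r$. Set $c_j=\Gamma$, $c_i=1$ for $i\neq j$, and $C=\sum_i\bar\lambda_ic_i$. Then
\begin{equation}\label{chi}
\frac{\bar p_jC}{\bar\lambda_j\Gamma}=\bar p_j\Big(1+\frac{1-\bar\lambda_j}{\bar\lambda_j\Gamma}\Big)<\chi.
\end{equation}

\emph{Step 2: the problem.} Define
\[
F_i(x)=\bar\phi_i+\ip{\bar b_i}{x-\bar x}+\frac{c_i}{2}\|x-\bar x\|^2,\qquad\zeta(x)=\ip{x-\bar x}{\bar e}.
\]
The points $a_i=\bar x-\bar b_i/c_i$ are the vertices of an $(r-1)$-simplex $X^*$ in the hyperplane $\{\zeta=0\}$, and $\bar x$ has barycentric coordinates $\bar\lambda_ic_i/C>0$. So for $x$ near $\bar x$, the projection $x-\zeta(x)\bar e$ has positive barycentric coordinates $\nu_i(x)$, and
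\begin{equation}\label{proj}
\dist(x,X^*)=|\zeta(x)|,\qquad\sum_i\frac{\nu_i(x)}{c_i}\nabla F_i(x)=\zeta(x)\bar e.
\end{equation}

\emph{Step 3: the slope of $F_j$.} For $x$ near $\bar x$, the gradients $\nabla F_i(x)$ are close to the affinely independent vectors $\bar b_i$. Their affine hull is a hyperplane $\{y:\ip y{e(x)}=h(x)\}$, where $e(x)$ is a unit vector and $(e(x),h(x))\to(\bar e,0)$ as $x\to\bar x$. Put $b_i(x)=\nabla F_i(x)-h(x)e(x)$, and let $\lambda(x)$ be the barycentric coordinates of $h(x)e(x)$ with respect to the gradients. Together with $x$ and $F(x)$, these data form a point $u(x)\in U$ that tends to $\bar u$ and has unit normal $e(x)$.

The inner product of the second identity in (\ref{proj}) with $e(x)$ is $h(x)\sum_i\nu_i(x)/c_i=\zeta(x)\ip{\bar e}{e(x)}$. Hence $h(x)/\zeta(x)\to C$ as $x\to\bar x$ with $\zeta(x)>0$. In particular $h(x)>0$, and $JF(x)$ is the matrix that Step 1 assigns to $(u(x),h(x))$. By (\ref{share}) and (\ref{chi}), there is a half-ball $H=\{x:\|x-\bar x\|<\varepsilon,\ \zeta(x)>0\}$ on which $d=\mathcal D(x,F(x),JF(x))$ satisfies
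\begin{equation}\label{slope}
-\ip{\nabla F_j(x)}{d}\leq\frac{p_j(u(x),h(x))\,h(x)}{\lambda_j(x)}\|d\|\leq\chi\Gamma\zeta(x)\|d\|.
\end{equation}
We take $\varepsilon$ so small that (\ref{proj}) holds on the whole ball. Then (\ref{proj}) also gives $\ip{\bar e}{d}<0$ on $H$.

\emph{Step 4: the iterates.} Take any $x^0\in H$, and write $\zeta_k=\zeta(x^k)$ and $s^k=x^{k+1}-x^k$. In all three cases $F(x^k)\leq F(x^0)$. Since $\sum_i\bar\lambda_iF_i(x)=\frac C2\|x-\bar x\|^2+\mathrm{const}$, all iterates stay in the ball. Thus $x^k\in H$ whenever $\zeta_k>0$.

In case (a), let $x^k\in H$. The Armijo condition for $F_j$ and (\ref{slope}) give $\frac\Gamma2\|s^k\|^2\leq(1-\sigma)\chi\Gamma\zeta_k\|s^k\|$. Hence $\zeta_{k+1}\geq\zeta_k-\|s^k\|\geq(1-2(1-\sigma)\chi)\zeta_k>0$, and (a) follows by induction.

Now suppose that $x^0,\dots,x^{l-1}\in H$, that $k<l$, and that $F_j(x^l)\leq F_j(x^k)$. Put $S=\sum_{t=k}^{l-1}\|s^t\|$. Since $\zeta$ does not increase along these steps, (\ref{slope}) gives
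\[
0\geq\sum_{t=k}^{l-1}\Big(\frac12\|s^t\|^2-\chi\zeta_k\|s^t\|\Big)\geq\frac{S^2}{2(l-k)}-\chi\zeta_kS.
\]
Therefore
\begin{equation}\label{block}
\zeta_l\geq\zeta_k-S\geq(1-2\chi(l-k))\zeta_k.
\end{equation}
With $k=0$, induction proves (b) for $l<1/(2\chi)$, and (b) is trivial for other $l$. In case (c), every $l\geq1$ has such a $k$ with $l-k\leq M+1$. Concavity of the logarithm gives $1-2\chi(l-k)\geq(1-2\chi(M+1))^{(l-k)/(M+1)}$, so (c) follows from (\ref{block}) by induction.
\end{proof}

\begin{prop}\label{sd}
For the SDMO direction, Theorem \ref{lower} holds with $\chi=2/\Gamma$. If $r\geq3$, the same is true for gradient normalization.
\end{prop}
\begin{proof}
Steps 2--4 use only the existence of the limit $\bar p$ and the bound $\bar p_jC/(\bar\lambda_j\Gamma)<\chi$. It suffices to find $\bar u\in U$ with $\bar p=\bar\lambda$ and $\bar\lambda_1\leq1/\Gamma$, because for $j=1$ this quotient is then $C/\Gamma<2/\Gamma$. For SDMO we have $d=-he$, so $p=\lambda$ everywhere.

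For normalization, take $\bar b_1,\dots,\bar b_{r-1}$ orthonormal, $\bar\lambda_r=(\sum_{i<r}\bar\lambda_i^2)^{1/2}$, and $\bar\lambda_1\leq\bar\lambda_2/\Gamma$. This is possible for $r\geq3$, and it makes all $\bar b_i$ unit vectors. Near $(\bar u,0)$, the projection of $0$ onto the affine hull of the $g_i/\|g_i\|$ lies in their convex hull. So $\ip{g_i}{d}/\|g_i\|$ does not depend on $i$, and $p_i=\lambda_i\|g_i\|/\sum_l\lambda_l\|g_l\|\to\bar\lambda_i$.
\end{proof}

\begin{rem}
The max-type and average-type line searches in \citet{CTY} keep $F(x^k)\leq F(x^0)$. With either of them, and with any trial stepsizes, the SDMO direction can need $\Gamma/8$ iterations to halve the distance to $X^*$. This proves the conclusion that those authors drew from their experiments.
\end{rem}

\begin{rem}
Some regularity is necessary in Theorem \ref{lower}, because a stepsize can store information. Compose $\R\to\R/\mathbb Q$ with a surjection onto $(0,\infty)^m$. The resulting map $\psi$ takes every value on every interval. Consider the rule $d_\alpha$ with $\alpha=\psi(F_1(x))$. On any spherical problem, some monotone first step has $\psi(F_1(x^1))=c$, and the second step reaches $X^*$ by Example \ref{sph}.
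\end{rem}

\subsection{Sharpness of the lower bound}
\begin{theo}\label{centroid}
There is a tame one-point rule such that, for every spherical problem and every $x\notin X^*$, some stepsize satisfying (\ref{armijo}) gives
\[
\dist(x+\beta d,X^*)\leq\Big(1-\frac{2(1-\sigma)}{r}\Big)\dist(x,X^*).
\]
No tame one-point rule with Armijo steps has a smaller worst-case linear convergence factor on spherical problems.
\end{theo}
\begin{proof}
The last assertion is Theorem \ref{lower}(a) with $\Gamma\to\infty$. For the first, work in the span of the gradients $g_i=\nabla F_i(x)$, which has dimension $r'\leq r$. Let $K$ be the pointed cone generated by the $-g_i$. For a descent direction $v$, put
\[
P(v)=\{y\in K:\ip yv=1\}=\conv\{y_i\},\qquad y_i=g_i/\ip{g_i}{v}.
\]
The function $\varphi(v)=\log\int_Ke^{-\ip yv}\,dy$ is convex on the open cone of descent directions and tends to $+\infty$ at its boundary \citep[Section I.3]{FK}. Integration over the slices $tP(v)$ shows that $-\nabla\varphi(v)/r'$ is the centroid of $P(v)$. Hence the minimizer of $\varphi(v)+\frac{r'}2\|v\|^2$ is the unique $v$ that equals the centroid of $P(v)$. This condition is semialgebraic, and $v\in P(v)$ implies $\|v\|=1$. Our rule is $d=v$.

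Put $H_i=\ip{a_i-x}{v}>0$, so that $y_i=(a_i-x)/H_i$, and let $H_j$ be the smallest of these numbers. Condition (\ref{armijo}) reads $\beta\leq2(1-\sigma)H_j$. By the Minkowski-Radon theorem \citep[see][]{Gru}, a compact convex set $P$ of dimension $r'-1$ with centroid $v$ satisfies $v-P\subset(r'-1)(P-v)$. So $v=\frac1{r'}y_j+(1-\frac1{r'})y$ for some $y\in P(v)$. That is, $v=\sum_ip_iy_i$ with $p\in\Delta_m$ and $p_j\geq1/r$.

Define $t$ by $1/t=\sum_ip_i/H_i$. Then $x+tv\in X^*$ and $t\leq rH_j$. The stepsize $\beta=2(1-\sigma)t/r$ satisfies (\ref{armijo}) and $\beta\leq t$. Convexity of $\dist(\cdot,X^*)$ gives the factor $1-\beta/t$.
\end{proof}

\section{NBDMO: A Nash Bargaining Descent Method for MOPs}
Theorem \ref{lower} shows that one objective can shorten every step by a factor of order $r$. For general problems this suggests a cost of $r\kappa$ iterations per digit. We show that the two costs add instead. The reason is that a step cut short by one objective still reduces a criticality measure by a fixed fraction.

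\subsection{The direction and the line searches}
Define
\begin{equation}\label{N}
N(x)=\inf\Big\{\Big\|\frac1m\sum_iw_i\nabla F_i(x)\Big\|:\ w_i>0,\ \prod_iw_i=1\Big\}.
\end{equation}
This is the equal risk contribution problem of \citet{MRT}; see \citet{Zhao} for its connection with Nash bargaining. The next lemma is known, and we include the short proof.

\begin{lem}\label{weights}
If $x\notin X^*$, then (\ref{N}) has a unique minimizer $w$. With $f=\frac1m\sum_iw_iF_i$ and $d=-\nabla f(x)$,
\begin{equation}\label{equal}
w_i\ip{\nabla F_i(x)}{d}=-\|d\|^2=-N(x)^2<0,\qquad i\in[m].
\end{equation}
\end{lem}
\begin{proof}
Since $x$ is not critical, the objective of (\ref{N}) is at least a positive multiple of $\sum_iw_i$. The feasible set is closed, so a minimizer exists. The Lagrange condition says that $w_i\ip{\nabla F_i(x)}{d}$ does not depend on $i$, and averaging gives (\ref{equal}). Let $w'$ be another minimizer, with direction $d'$. Then $\|d\|^2\geq\ip{d'}{d}=\|d\|^2\frac1m\sum_iw_i'/w_i$, and the AM-GM inequality forces $w'=w$.
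\end{proof}

By (\ref{equal}), $d$ is a positive multiple of the direction of \citet{Navon}. It is a tame one-point rule. With $w$, $f$ and $d$ fixed, put
\[
\omega=\frac{1-\sigma}{m},\qquad
\theta_i(\beta)=\frac{w_i\ip{\nabla F_i(x+\beta d)-\nabla F_i(x)}{d}}{\|d\|^2}\geq0,\qquad
\theta(\beta)=\frac1m\sum_i\theta_i(\beta).
\]
The stepsizes satisfying (\ref{armijo}) form an interval $[0,T]$ with $0<T<\infty$. The method offers a choice of two line searches.

\begin{algorithm}[H]
\caption{NBDMO}\label{alg1}
\KwData{$x^0\in\R^n$, $\sigma\in[0,1)$}
\For{$k=0,1,\dots$, while $x^k\notin X^*$}{
compute $f$ and $d$ at $x^k$ by Lemma \ref{weights}\;
(exact) choose $\beta$ minimizing $\|\nabla f(x^k+\beta d)\|$ over $[0,T]$, or\\
(inexact) choose any $\beta$ with $\omega/2\leq\theta(\beta)\leq\omega$\;
$x^{k+1}\leftarrow x^k+\beta d$\;}
\end{algorithm}

The function $f$ is strongly convex with modulus $\mu_w=\frac1m\sum_iw_i\mu_i$, and $\nabla f$ is $\kappa\mu_w$-Lipschitz. So $\theta(0)=0$, and all difference quotients of $\theta$ lie in $[\mu_w,\kappa\mu_w]$. One trial value therefore determines $\mu_w$ within a factor $\kappa$, and bisection finds an inexact step in $O(\log2\kappa)$ trials.

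\subsection{Global Convergence}
Put $\bar\mu=\prod_i\mu_i^{1/m}$. Every $w$ feasible in (\ref{N}) has $\mu_w\geq\bar\mu$, and $w_i=\bar\mu/\mu_i$ is feasible. So for a monotone sequence, Lemma \ref{basic} gives
\begin{equation}\label{Neb}
\|x^k-x^*\|\leq2N(x^k)/\bar\mu,\qquad N(x^0)\leq\bar\mu R.
\end{equation}

\begin{lem}\label{Nstep}
For $\beta>0$, $\tau=\beta\mu_w$ and $\theta=\theta(\beta)$,
\[
\frac{N(x+\beta d)^2}{N(x)^2}\leq\frac{\|\nabla f(x+\beta d)\|^2}{\|d\|^2}
\leq1-2\theta+(1+\kappa)\tau\theta-\kappa\tau^2\leq1-2\theta+\kappa\tau\theta.
\]
\end{lem}
\begin{proof}
The weights at $x$ remain feasible in (\ref{N}) at $x+\beta d$, which gives the first inequality. Let $y=\nabla f(x+\beta d)-\nabla f(x)$. Then $\ip yd=\theta\|d\|^2$ and $\|\nabla f(x+\beta d)\|^2=(1-2\theta)\|d\|^2+\|y\|^2$. The second inequality follows from (\ref{coco}) with $\mu=\mu_w$ and $L=\kappa\mu_w$. The third follows from $\theta\leq\kappa\tau$.
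\end{proof}

\begin{theo}\label{nash}
Put
\[
\delta=\frac{4\kappa}{(\kappa+1)^2},\qquad
\vartheta=\min\Big\{\delta,\ \omega\Big(1+\frac1\kappa\Big)\Big\},\qquad
q=\sqrt{1-2\vartheta+\vartheta^2/\delta}.
\]
Algorithm \ref{alg1} with the exact line search satisfies $N(x^{k+1})\leq qN(x^k)$ and $\|x^k-x^*\|\leq2Rq^k$ for some $x^*\in X^*$. Moreover, $q\leq\max\{\frac{\kappa-1}{\kappa+1},\sqrt{1-\omega}\}$, and
\[
q=1-\frac{2(1-\sigma)}{m}\quad\text{if }\kappa=1,\qquad
q=\frac{\kappa-1}{\kappa+1}\quad\text{if }\kappa\geq\frac{4m}{1-\sigma}.
\]
\end{theo}
\begin{proof}
By (\ref{Neb}) and Lemma \ref{Nstep}, the convergence bounds follow once we find $\beta\in[0,T]$ with $\|\nabla f(x+\beta d)\|\leq q\|d\|$. In the variable $t=(1+\kappa)\tau/2$, the middle bound of Lemma \ref{Nstep} is
\begin{equation}\label{tbound}
1-2\theta(1-t)-\delta t^2.
\end{equation}
If some $\beta\in[0,T]$ has $t=1$, then (\ref{tbound}) equals $1-\delta\leq1-\delta+(\delta-\vartheta)^2/\delta=q^2$.

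Otherwise take $\beta=T$, for which $t<1$. Some $F_j$ satisfies (\ref{armijo}) with equality at $x'=x+Td$. Put
\[
A=F_j(x')-F_j(x)-T\ip{\nabla F_j(x)}{d},\qquad A'=F_j(x)-F_j(x')+T\ip{\nabla F_j(x')}{d}.
\]
By (\ref{equal}), $A=(1-\sigma)T\|d\|^2/w_j$. Also $A\leq\frac{L_j}{2}T^2\|d\|^2$ and $A'\geq\frac{\mu_j}{2}T^2\|d\|^2$, so $A'\geq A/\kappa$. Hence
\[
\theta(T)\geq\frac{\theta_j(T)}m=\frac{w_j(A+A')}{mT\|d\|^2}\geq\omega\Big(1+\frac1\kappa\Big)\geq\vartheta.
\]
Thus (\ref{tbound}) is at most $1-2\vartheta+2\vartheta t-\delta t^2\leq q^2$.

Finally, $q^2\leq1-\vartheta$ and $1-\delta=(\frac{\kappa-1}{\kappa+1})^2$. If $\kappa=1$, then $\delta=1$ and $\vartheta=2\omega$. If $\kappa\geq4/\omega$, then $\delta\leq\omega$ and $\vartheta=\delta$.
\end{proof}

\begin{rem}
Both special values of $q$ are sharp. For $\kappa=1$ and $m\leq n$, no tame one-point rule does better, by Theorem \ref{centroid}. For $\kappa\geq4/\omega$, let every objective be $\frac12(x_1^2+\kappa x_2^2)$ and take $x^0=(\sqrt\kappa,1/\kappa)$. The exact line search always returns $\beta=2/(\kappa+1)$, so the method has $\|x^k\|=q^k\|x^0\|$.
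\end{rem}

\begin{theo}\label{inexact}
The steps of Algorithm \ref{alg1} with the inexact line search satisfy (\ref{armijo}), and for some $x^*\in X^*$,
\[
\|x^k-x^*\|\leq2R\exp\Big(-\frac{k}{2\kappa+2m/(1-\sigma)}\Big).
\]
\end{theo}
\begin{proof}
Write $x=x^k$ and $x'=x^{k+1}$. Since $\theta_i\leq m\theta\leq1-\sigma$, convexity and (\ref{equal}) give
\[
F_i(x')-F_i(x)\leq\beta\ip{\nabla F_i(x')}{d}=\beta(1-\theta_i)\ip{\nabla F_i(x)}{d}\leq\sigma\beta\ip{\nabla F_i(x)}{d}.
\]
Take $x^*$ from Lemma \ref{basic} and put $D_k=\|x^k-x^*\|$. Since $\theta\leq1/2$, we have $f(x)-f(x^*)\geq f(x)-f(x')\geq\beta\|d\|^2/2$. Strong convexity of $f$ then gives
\[
D_{k+1}^2\leq(1-\tau)D_k^2-2\beta(f(x)-f(x^*))+\beta^2\|d\|^2\leq e^{-\tau}D_k^2.
\]
Lemma \ref{Nstep} gives $N(x')^2\leq e^{-\omega+\kappa\omega\tau}N(x)^2$. So every iteration multiplies $N(x^k)D_k^{\kappa\omega}$ by at most $e^{-\omega/2}$. By (\ref{Neb}), $D_k^{1+\kappa\omega}\leq(2R)^{1+\kappa\omega}e^{-\omega k/2}$.
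\end{proof}

\section{IEDMO: An Inscribed Ellipsoid Descent Method for MOPs}
When $m$ is much larger than $n$, the bounds of Sect.~4 do not match Theorem \ref{lower}. We close the gap with a direction that depends only on the cone of descent directions. The idea comes from the method of inscribed ellipsoids of \citet{TKE}: a cut through the center of the largest inscribed ellipsoid reduces its volume by a fixed factor. Here the objective that ends the line search supplies the cut. The difficulty is that all other facets of the cone move at the same time.

\subsection{The direction and the line search}
For $x\notin X^*$ and $g_i=\nabla F_i(x)$, consider
\begin{equation}\tag{EP}\label{EP}
\begin{aligned}
\Phi(x)=\min_{d\in\R^n,\ B\succ0}\ &\tfrac12\|d\|^2+\tfrac12(\|B\|_F^2-n)-\log\det B\\
\text{s.t. }\ &\|Bg_i\|+\ip{g_i}{d}\leq0,\quad i\in[m].
\end{aligned}
\end{equation}
The constraints say that the ellipsoid $\{d+Bz:\|z\|\leq1\}$ lies in the closed cone of descent directions. The objective is nonnegative and strictly convex, and it has compact sublevel sets. So the solution $(d,B)$ is unique, and $d$ is a descent direction. We set $\Phi=+\infty$ on $X^*$.

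Slater's condition holds, so there are multipliers $w_i\geq0$, which vanish on inactive constraints. Put $W=\sum_iw_ig_ig_i^T/\|Bg_i\|$. Stationarity in $B$ reads $\frac12(BW+WB)=B^{-1}-B$, and the unique solution of this Lyapunov equation is $W=B^{-2}-I$. With $u_i=Bg_i/\|Bg_i\|$ and $\nu_i=w_i\|Bg_i\|$, the KKT conditions therefore give
\begin{equation}\label{john}
d=-\sum_iw_ig_i,\qquad\sum_i\nu_iu_iu_i^T=I-B^2.
\end{equation}
In particular $B\preceq I$. The KKT system is semialgebraic, so $d$ is a tame one-point rule.

\begin{algorithm}[H]
\caption{IEDMO}\label{alg2}
\KwData{$x^0\in\R^n$}
\For{$k=0,1,\dots$, while $x^k\notin X^*$}{
compute $d$ from (\ref{EP}) at $x^k$\;
$\beta\leftarrow$ the positive root of $\max_i\ip{\nabla F_i(x^k+\beta d)}{d}=0$\;
\lWhile{$\Phi(x^k+\beta d)<\Phi(x^k)-\frac12$}{$\beta\leftarrow\beta/2$}
$x^{k+1}\leftarrow x^k+\beta d$\;}
\end{algorithm}

\begin{lem}\label{cut}
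Let $x\notin X^*$, $\beta>0$, $x'=x+\beta d$ and $\ell=\beta\sum_iw_iL_i$.
\begin{itemize}
\item[\rm(a)] If $\ell\leq\frac12$, then $\Phi(x')\geq\Phi(x)-\frac12$.
\item[\rm(b)] If $\ell\leq\frac1{100}$ and $\ip{\nabla F_j(x')}{d}\geq0$ for some $j$, then $\Phi(x')\geq\Phi(x)+\frac1{100}$.
\end{itemize}
\end{lem}
\begin{proof}
We may assume $x'\notin X^*$. Let $(d',B')$ solve (\ref{EP}) at $x'$, and put $g_i'=\nabla F_i(x')$, $y_i=g_i'-g_i$, and
\[
h=d'-d,\quad b=\|h\|,\quad\xi=B^{-1}h,\quad S=(B^{-1}B'^2B^{-1})^{1/2},\quad s=\|S-I\|_F.
\]
Then $\|B'g\|=\|SBg\|$ for all $g$, and
\begin{equation}\label{diff}
\Phi(x')-\Phi(x)=\ip dh+\tfrac12b^2+\tfrac12\tr((S^2-I)B^2)-\log\det S.
\end{equation}

We first show that the new ellipsoid nearly satisfies the old constraints. By feasibility at $x'$, by $B'\preceq I$, and by the first inequality of (\ref{coco}),
\[
\|B'g_i\|+\ip{g_i}{d'}\leq\|y_i\|-\ip{y_i}{d'}\leq(1+b)\|y_i\|-\frac{\|y_i\|^2}{\beta L_i}\leq\frac{\beta L_i}{4}(1+b)^2.
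\]
If $w_i>0$, then $\ip{g_i}{d}=-\|Bg_i\|$, so the left side equals $\|Bg_i\|(\|Su_i\|-1+\ip{u_i}{\xi})$. Let $\|z\|\leq1$. Multiplying by $w_i(1+\ip{u_i}{z})\in[0,2w_i]$ and summing gives
\begin{equation}\label{sum}
\sum_i\nu_i(1+\ip{u_i}{z})\big(\|Su_i\|-1+\ip{u_i}{\xi}\big)\leq\frac\ell2(1+b)^2\leq\ell(1+b^2).
\end{equation}
The left side splits into four sums. By (\ref{john}), by $\|Su_i\|\geq\ip{u_i}{Su_i}$, and by the Cauchy-Schwarz inequality,
\begin{align*}
\sum_i\nu_i(\|Su_i\|-1)&\geq\tr((S-I)(I-B^2)),\\
\sum_i\nu_i\ip{u_i}{\xi}&=-\ip dh,\\
\sum_i\nu_i\ip{u_i}{z}\ip{u_i}{\xi}&=\ip z{\xi-Bh}\geq\ip z\xi-b\|z\|,\\
\sum_i\nu_i\ip{u_i}{z}(\|Su_i\|-1)&\geq-\Big(\sum_i\nu_i\ip{u_i}{z}^2\Big)^{1/2}\Big(\sum_i\nu_i\|(S-I)u_i\|^2\Big)^{1/2}\geq-s\|z\|.
\end{align*}
Insert these into (\ref{sum}) and maximize over $z$. The result is
\[
\ip dh\geq\tr((S-I)(I-B^2))+(\|\xi\|-s-b)_+-\ell(1+b^2).
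\]
When this is substituted into (\ref{diff}), the matrix terms add up to
\[
\tr(S-I)-\log\det S+\tfrac12\tr((S-I)^2B^2)\geq\frac{s^2}{2(1+s)}.
\]
Here we applied $t-\log(1+t)\geq t^2/(2+2|t|)$, valid for $t>-1$, to the eigenvalues of $S-I$. Thus
\begin{equation}\label{gain}
\Phi(x')-\Phi(x)\geq\frac{s^2}{2(1+s)}+\Big(\frac12-\ell\Big)b^2+(\|\xi\|-s-b)_+-\ell,
\end{equation}
which proves (a).

Under the hypothesis of (b),
\[
(1-s)\|Bg_j'\|\leq\|B'g_j'\|\leq-\ip{g_j'}{d'}\leq-\ip{g_j'}{h}\leq\|Bg_j'\|\,\|\xi\|.
\]
Since $g_j'\neq0$, we get $\|\xi\|\geq1-s$. If $s\geq1/4$, the first term on the right of (\ref{gain}) is at least $1/40$. If $b\geq1/4$, so is the second. Otherwise the third is at least $1/4$. Hence $\Phi(x')-\Phi(x)\geq\frac1{40}-\frac1{100}\geq\frac1{100}$.
\end{proof}

\subsection{Global Convergence}
\begin{theo}\label{ell}
Algorithm \ref{alg2} is well defined and decreases every objective in every iteration. For some $x^*\in X^*$,
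\[
\|x^k-x^*\|\leq3R\exp\Big(-\frac{k}{20000\,(\kappa+r)}\Big).
\]
\end{theo}
\begin{proof}
The halving terminates by Lemma \ref{cut}(a). Write $x=x^k$ and $x'=x^{k+1}$. Since $\ip{\nabla F_i(x')}{d}\leq0$ for all $i$, strong convexity gives
\begin{equation}\label{dec}
F_i(x')\leq F_i(x)-\frac{\mu_i}2\|x'-x\|^2.
\end{equation}
Take $x^*$ from Lemma \ref{basic}. Call an iteration \emph{long} if its accepted stepsize has $\ell>1/100$, and \emph{short} otherwise.

\emph{Long iterations contract a distance.} Put $v(x)=2\min_i(F_i(x)-F_i(x^*))/\mu_i$, $V(x)=\|x-x^*\|^2+v(x)$, and $\tau=\beta\sum_iw_i\mu_i\geq\ell/\kappa$. Note that $v\geq0$ at all iterates. Strong convexity gives $2\ip{g_i}{x^*-x}\leq-\mu_iV(x)$, so
\[
\|x'-x^*\|^2\leq\|x-x^*\|^2-\tau V(x)+\|x'-x\|^2.
\]
By (\ref{dec}), $v(x')\leq v(x)-\|x'-x\|^2$. Adding the two inequalities, we get in every iteration
\begin{equation}\label{V}
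V(x')\leq(1-\tau)V(x)\leq e^{-\ell/\kappa}V(x).
\end{equation}
Also $V(x^0)\leq4R^2+\kappa\|x^0-a_1\|^2\leq5R^2$.

\emph{Short iterations increase $\Phi$.} If the stepsize is halved at least once, then the accepted stepsize has $\ell>1/4$, by Lemma \ref{cut}(a). So a short iteration accepts its first trial, and Lemma \ref{cut}(b) shows that it increases $\Phi$ by at least $1/100$. No iteration decreases $\Phi$ by more than $1/2$.

\emph{A large $\Phi$ implies a small error.} Let $-\varrho e$, with $\|e\|=1$ and $0<\varrho\leq1$, be the point of least norm in $\conv\{g_i/\|g_i\|\}$. Then $\ip{g_i}{e}\leq-\varrho\|g_i\|$. Let $B$ equal $\varrho I$ on the span of the gradients and $I$ on its orthogonal complement. The pair $(e,B)$ is feasible in (\ref{EP}), so $\Phi(x)\leq\frac12+r\log(1/\varrho)$. Write $-\varrho e=\sum_i\lambda_ig_i/\|g_i\|$ with $\lambda\in\Delta_m$, and apply (\ref{eb}) with the weights $\lambda_i/\|g_i\|$. Since $r\geq2$,
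\begin{equation}\label{Phieb}
\|x-x^*\|\leq2R\varrho\leq3R\,e^{-\Phi(x)/r}.
\end{equation}

If $x^k\in X^*$, then $x^k=x^*$ by (\ref{eb}), so assume $x^k\notin X^*$. If at least $k/100$ of the first $k$ iterations are long, then (\ref{V}) gives $\|x^k-x^*\|\leq\sqrt5R\,e^{-k/(20000\kappa)}$. Otherwise $\Phi(x^k)\geq\frac{99k}{10000}-\frac k{200}\geq\frac k{250}$, and (\ref{Phieb}) gives $\|x^k-x^*\|\leq3R\,e^{-k/(250r)}$.
\end{proof}

\begin{rem}
The constant has not been optimized. Algorithm \ref{alg2} solves a matrix subproblem at every trial point, and its purpose is to settle the order of the complexity. For moderate $m$, Algorithm \ref{alg1} is much cheaper.
\end{rem}

\section{Conclusions}
We have measured the value of the curvature information that BBDMO puts into its subproblem. Without it, every tame direction needs order $\min\{m,n\}$ iterations per digit on some problems that BBDMO solves in two iterations, and the optimal factor for monotone steps is exactly $1-2/\min\{m,n\}$. For well-chosen directions this cost is added to the condition number, not multiplied by it, and the imbalance does not enter the rate. The SDMO direction does not have this property, and neither does gradient normalization when $m,n\geq3$.

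All results are worst-case bounds for strongly convex objectives, and we have not tested the methods numerically. We do not know whether the factor $q$ in Theorem \ref{nash} is the exact asymptotic factor for intermediate $\kappa$, or whether the threshold $4m$ can be replaced by a multiple of $n$ when $m>n$.

\end{document}
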